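# Chance-constrained games with correlated constraints under mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an $n$-player game in which each player faces a joint linear chance constraint with a random matrix. Peng, Yadav, Lisser and Singh proved that a Nash equilibrium exists when the rows of the matrix are independent finite mixtures of certain elliptical distributions. We allow the rows to be dependent. We assume that strategies are positive, and that strategy sets are convex and payoffs are quasi-concave in logarithmic variables. In each mixture component, the location and the scale matrix of the random left-hand side must be nondecreasing in the strategy. For independent rows, these conditions follow from the hypotheses of Peng et al.

If the matrix is normal, an equilibrium exists at confidence levels $\alpha\ge 0.885$. If it is a finite normal mixture with smallest weight $w_{\min}$, an equilibrium exists when $1-\alpha\le 0.08\,w_{\min}$, and $0.08$ cannot be replaced by $0.32$. These bounds do not depend on the dimensions, the means or the covariances. Other elliptical distributions are covered under a tail condition, and the theorem of Peng et al. is a special case. The main tool is a local Gaussian (B)-inequality for non-symmetric convex sets of large measure.

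**Keywords** Chance-constrained game · Dependent rows · Mixture of elliptical distributions · Nash equilibrium · (B)-inequality

## 1 Introduction

A game with compact convex strategy sets has a Nash equilibrium if each payoff is continuous and is quasi-concave in the player's own strategy [7, 9]. A joint chance constraint $\mathbb P\{Ax\le b\}\ge\alpha$ may destroy the convexity of a strategy set. Peng, Singh and Lisser [20] restored convexity by the substitution $x=e^y$ when the rows of $A$ are independent and normal. Peng, Yadav, Lisser and Singh [21] extended this to independent rows that are finite mixtures from a list of elliptical distributions. Nguyen, Lisser and Singh then treated independent normal mean–variance mixture rows [18], and elliptical rows whose dependence is modelled by an Archimedean copula [17].

These results rely on splitting the joint constraint into individual ones. No such splitting is available for a general normal matrix with correlated rows, where even the correlation matrix of $Ax$ changes with $x$. Convexity in $x$ is known for specially structured covariances [22]. It is also known, above thresholds that depend on the data, for independent rows [10] and for Gumbel–Hougaard copulas [25]. The general elliptical theory in [14, 24] needs generalized concavity of a radial function, and its thresholds depend on the dimension.

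In this paper, we extend the existence theorem of [21] to dependent rows. We keep the sign condition of [21] in its matrix form: the location and the scale matrix of $Ax$ are nondecreasing in $x$. For normal matrices and their finite mixtures, no independence is needed and the constants are absolute. For other elliptical distributions we need a tail condition. The threshold then depends only on the radial density and on the number of mutually dependent rows. When that number is one, we recover the thresholds of [21].

The normal case is related to the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [5]. It states that $s\mapsto\gamma(e^{sD}Q)$ is log-concave when $\gamma$ is the standard Gaussian measure, $D$ is diagonal and $Q$ is a symmetric convex set. It fails without symmetry [16], although there are non-symmetric versions in which one optimizes over translations of $Q$ [1, 19]. Our sets are not symmetric and their translations are prescribed. We show that the second-order form of the inequality holds, jointly with translations, for every convex set whose Gaussian measure exceeds an absolute constant. At a slightly higher level the measure itself is concave, which is what mixtures require.

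Section 2 describes the game. Sections 3 and 4 prove existence for elliptical distributions and for their finite mixtures. Section 5 gives an application, and Section 6 concludes. The two main inequalities are proved in the appendices.

## 2 The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ has a strategy set $X^i\subset\mathbb R^{l_i}_{++}$ and an expected payoff $u_i(x^i,x^{-i})$. Given a $K_i\times l_i$ random matrix $A^i$, a vector $b^i$ and a level $\alpha_i\in(0,1)$, her feasible set is
$$S^i_{\alpha_i}=\{x^i\in X^i:\ \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\}.$$
As in [21], these sets are assumed to be nonempty. A feasible profile $x^*$ is a Nash equilibrium of this chance-constrained game (CCG) if $u_i(x^*)\ge u_i(x^i,x^{-i*})$ for all $i\in I$ and $x^i\in S^i_{\alpha_i}$. Exponentials and logarithms of vectors are taken componentwise.

**Assumption 1** For each $i\in I$, the set $Y^i=\log X^i$ is compact and convex, $u_i$ is continuous, and $y^i\mapsto u_i(e^{y^i},x^{-i})$ is quasi-concave on $Y^i$ for every $x^{-i}$.

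The games of [21] satisfy Assumption 1, because a concave non-increasing function of $x^i$ is concave in $y^i$.

We partition the rows of $A^i$ into mutually independent *blocks* $B^i_1,B^i_2,\dots$. Rows in the same block may be dependent. Taking a single block imposes no independence, while [21] is the case of one-row blocks.

**Definition 1** A $k\times l$ random matrix $B$ is *elliptical* if the vector of its entries is elliptically distributed with a positive definite scale matrix $\Gamma$. Let $\mu\in\mathbb R^{k\times l}$ be its location. Let $\Gamma_{jj'}$ be the symmetric part of the $k\times k$ submatrix of $\Gamma$ that links columns $j$ and $j'$. For $x\ne0$,
$$Bx\overset{d}{=}\mu x+\Sigma(x)^{1/2}\xi,\qquad \Sigma(x)=\sum_{j,j'}x_jx_{j'}\Gamma_{jj'}\succ0,$$
where $\xi$ is a spherical vector in $\mathbb R^k$ whose law does not depend on $x$. We require $\xi$ to have a density $g(|z|)$, with $g$ positive and $C^1$ on $(0,\infty)$. We write $\Psi$ for the distribution function of $\xi_1$.

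Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put
$$\Lambda_1=1,\qquad \Lambda_k=k+\tfrac12\big(1+\sqrt{4k-3}\big)\quad(k\ge2).$$
We call $B$ *admissible* if there is $R>0$ such that
$$-r\,g'(r)/g(r)\ge\Lambda_k\quad\text{for all }r\ge R.\tag{1}$$
Its *threshold* is $p(B)=\Phi(1.4)$ if $B$ is normal and $k\ge2$, and $p(B)=\Psi(R)$ otherwise. Table 1 lists the thresholds for the families of [21]. The Cauchy distribution is the $t$ distribution with $\nu=1$, and it is admissible only for $k=1$.

Table 1: Admissible distributions for a block of $k$ rows.

| Distribution | $g(r)$, up to a constant | $p(B)$ |
|---|---|---|
| normal | $e^{-r^2/2}$ | $\Phi(1)$ if $k=1$; $\Phi(1.4)$ if $k\ge2$ |
| $t$, $\ k+\nu>\Lambda_k$ | $(1+r^2/\nu)^{-(k+\nu)/2}$ | $\Psi\big(\sqrt{\nu\Lambda_k/(k+\nu-\Lambda_k)}\big)$ |
| Laplace | $e^{-r}$ | $\Psi(\Lambda_k)$ |
| Kotz type, $\ a,s>0$, $N>\frac12$ | $r^{2(N-1)}e^{-ar^{2s}}$ | $\Psi\big(((\Lambda_k+2N-2)/(2as))^{1/(2s)}\big)$ |
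| Pearson VII, $\ a>0$, $2N>\Lambda_k$ | $(1+r^2/a)^{-N}$ | $\Psi\big(\sqrt{a\Lambda_k/(2N-\Lambda_k)}\big)$ |

## 3 Existence of Nash equilibrium under elliptical distribution

We use the following condition on an elliptical matrix.

**Assumption 2** The entries of $\mu$ are nonnegative, and every $\Gamma_{jj'}$ is positive semidefinite.

Equivalently, $\mu x$ and $\Sigma(x)$ are nondecreasing in each $x_j$ on $\mathbb R^l_{++}$, in the componentwise and semidefinite orders respectively. For $k=1$ this is Assumption 2 of [21]. The condition on $\Gamma$ holds, for example, for every normal matrix with independent columns, whatever the correlations within each column.

**Lemma 1** *Let Assumption 2 hold and let $y,d\in\mathbb R^l$. Put*
$$a(s)=\mu e^{y+sd},\qquad \Sigma_s=\Sigma(e^{y+sd}),\qquad T(s)=\big(\Sigma_0^{-1/2}\Sigma_s\Sigma_0^{-1/2}\big)^{1/2}.$$
*Then the components of $a$ are convex, and $T$ is a smooth curve of symmetric matrices with*
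$$T(0)=\mathrm{Id},\qquad T''(0)\succeq T'(0)^2.\tag{2}$$

*Proof* The first claim follows from $\mu\ge0$. We can write $M(s):=T(s)^2=\sum_je^{\lambda_js}C_j$ with real $\lambda_j$, $C_j\succeq0$ and $\sum_jC_j=\mathrm{Id}$. Hence
$$\begin{pmatrix}\mathrm{Id}&M'(0)\\M'(0)&M''(0)\end{pmatrix}=\sum_j\begin{pmatrix}1&\lambda_j\\\lambda_j&\lambda_j^2\end{pmatrix}\otimes C_j\succeq0,$$
so $M''(0)\succeq M'(0)^2$. Now use $M'(0)=2T'(0)$ and $M''(0)=2T''(0)+2T'(0)^2$. □

The next lemma is the non-symmetric (B)-inequality.

**Lemma 2** *Let $\xi$ be standard normal in $\mathbb R^k$, let $Q\subset\mathbb R^k$ be convex, and let $c\in\mathbb R^k$. Let $T$ be a smooth curve of symmetric matrices satisfying (2), and put $G(s)=\mathbb P\{sc+T(s)\xi\in Q\}$.*

*(a) If $G(0)\ge\Phi(1.2)$, then $(\log G)''(0)\le0$.*

*(b) If $G(0)\ge\Phi(1.4)$, then $G''(0)\le0$.*

*Proof* See Appendix A. □

**Lemma 3** *Let $\xi$ be as in Definition 1 and satisfy (1), and let $T$ be as in Lemma 2. Let $Q=\{z:\mathbf n_j\cdot z\le h_j\ \forall j\}$ be a bounded polytope with $|\mathbf n_j|=1$ and $h_j\ge R$. For real numbers $\beta_j$, put*
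$$G(s)=\mathbb P\{\mathbf n_j\cdot T(s)\xi\le h_j(1+s\beta_j)\ \forall j\}.$$
*Then near $0$ there is a $C^2$ function $\bar G\ge G$ with $\bar G(0)=G(0)$ and $\bar G''(0)\le0$.*

*Proof* See Appendix B. □

**Lemma 4** *Let $B$ be admissible and satisfy Assumption 2, and put $F(y)=\mathbb P\{Be^y\le b\}$. Then $F$ is concave on every segment on which $F\ge p(B)$. If $B$ is normal, then $\log F$ is concave on every segment on which $F\ge\Phi(1.2)$.*

*Proof* Let $y$ be a point of the segment and $d$ its direction. Since $\xi$ is spherical and $a(s)\ge a(0)+sa'(0)$,
$$F(y+sd)=\mathbb P\{\Sigma_0^{1/2}T(s)\xi\le b-a(s)\}\le\mathbb P\{\Sigma_0^{1/2}T(s)\xi\le b-a(0)-sa'(0)\},\tag{3}$$
with equality at $s=0$.

If $B$ is normal, both sides of (3) are smooth. The right-hand side is the function $G$ of Lemma 2, with $Q=\{z:\Sigma_0^{1/2}z\le b-a(0)\}$ and $c=\Sigma_0^{-1/2}a'(0)$. This proves the claims involving $\Phi(1.2)$ and $\Phi(1.4)$.

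Now suppose that $F\ge\Psi(R)$ on the segment. For $t>0$, consider the continuous function
$$F_t(y)=\mathbb P\{-t\mathbf 1\le(B-\mu)e^y\le b-\mu e^y\}.$$
This is the probability that $\xi$ lies in the bounded polytope $\{z:-t\mathbf 1\le\Sigma_0^{1/2}z\le b-a(0)\}$. Each upper inequality holds with probability at least $\Psi(R)$, so after normalization its right-hand side is at least $R$. For large $t$, the same is true of the lower inequalities along the whole segment.

Linearize $a$ as in (3) and apply Lemma 3. At every point of the segment, $F_t$ is then touched from above by a $C^2$ function whose second derivative there is nonpositive.

Such a function is concave. Otherwise it falls below a chord $\ell$ over some interval $[s_0,s_1]$. For small $\varepsilon>0$, the function $F_t-\ell+\varepsilon(s-s_0)(s_1-s)$ then has an interior minimum. The touching function at that point has second derivative at least $2\varepsilon$, a contradiction. Finally, let $t\to\infty$. □

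Lemma 4 concerns only segments that are already known to lie above the threshold. The next lemma removes this restriction.

**Lemma 5** *Let $H(y)=\mathbb P\{Ae^y\le b\}$, where $b>0$ and each $Ae^y$ has an almost everywhere positive density. Let $\alpha\in(0,1)$. If $\log H$ is concave on every segment contained in $\{H\ge\alpha\}$, then $\{H\ge\alpha\}$ is closed and convex.*

*Proof* The function $H$ is continuous by dominated convergence. Moreover, $H(y-\tau\mathbf 1)=\mathbb P\{Ae^y\le e^\tau b\}$ increases strictly to $1$ as $\tau\to\infty$, locally uniformly in $y$.

Take $y^0,y^1\in\{H\ge\alpha\}$, and let $\omega(\tau)$ be the minimum of $H$ on the segment $[y^0-\tau\mathbf 1,\,y^1-\tau\mathbf 1]$. Then $\omega$ is continuous and tends to $1$.

Suppose that $\omega(\tau)=\alpha$ for some $\tau>0$. Then $\log H$ is concave on that segment, so the minimum is attained at an endpoint. But $H>\alpha$ at both endpoints, a contradiction. Hence $\omega>\alpha$ on $(0,\infty)$, and $\omega(0)\ge\alpha$. □

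Put $\hat p(B)=\Phi(1.2)$ if $B$ is normal with at least two rows, and $\hat p(B)=p(B)$ otherwise.

**Theorem 1** *Consider an $n$-player CCG in which*

1. *Assumption 1 holds,*
2. *for each $i\in I$, the independent blocks $B^i_q$ of $A^i$ are admissible elliptical matrices satisfying Assumption 2.*

*Then a Nash equilibrium exists whenever $\alpha_i\ge\max_q\hat p(B^i_q)$ for all $i\in I$. In particular, if each $A^i$ is normal and satisfies Assumption 2, it suffices that $\alpha_i\ge\Phi(1.2)=0.8849\ldots$ for all $i\in I$.*

*Proof* Fix $i$ and write $H_i(y)=\mathbb P\{A^ie^y\le b^i\}=\prod_qF_q(y)$, with one factor for each block. At a feasible point, every row constraint holds with probability greater than $1/2$. The locations are nonnegative, so $b^i>0$.

On a segment contained in $\{H_i\ge\alpha_i\}$ we have $F_q\ge\alpha_i$ for every $q$. By Lemma 4, $\log H_i=\sum_q\log F_q$ is concave there. By Lemma 5, the nonempty set
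$$\log S^i_{\alpha_i}=Y^i\cap\{H_i\ge\alpha_i\}$$
is compact and convex.

The game with these strategy sets and payoffs $u_i(e^y)$ has a Nash equilibrium $y^*$, by the theorem of [7, 9] recalled in Section 1. Then $e^{y^*}$ is a Nash equilibrium of the CCG. □

For dependent rows, this convexity is lost if Assumption 2 is imposed only on each row separately.

*Example 1* Let $\zeta_0,\dots,\zeta_K$ be independent standard normal variables. Let $b=\mathbf 1$, and let row $j$ of $A$ be $2\zeta_0(1,1,1)+\zeta_j(1,-1,-1)$. Each row is centred and its covariance matrix has positive entries.

Fix $\alpha\in(0,1)$. For small $\varepsilon$, the points $\varepsilon(5,1,4)$ and $\varepsilon(5,4,1)$ satisfy the constraints with probability $\Phi(1/(20\varepsilon))>\alpha$, for every $K$. At their geometric mean $\varepsilon(5,2,2)$, the probability is $\mathbb P\{18\zeta_0+\max_{1\le j\le K}\zeta_j\le1/\varepsilon\}$, which is less than $\alpha$ for large $K$. Adding small independent normal noise to the entries makes $\Gamma$ positive definite and preserves these strict inequalities.

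## 4 Existence of Nash equilibrium under a finite mixture of elliptical distributions

We now let the law of each block $B^i_q$ be a finite mixture of the laws of elliptical matrices $B^i_{q,m}$. The weights $w^i_{q,m}$ are positive and $\sum_mw^i_{q,m}=1$. The rows of a block are then dependent both within each component and through the common choice of component. We impose the condition
$$1-\alpha_i\le w^i_{q,m}\big(1-p(B^i_{q,m})\big)\quad\text{for all }q,m.\tag{4}$$

**Lemma 6** *Suppose that all $B^i_{q,m}$ are admissible and satisfy Assumption 2, and that (4) holds. Then the set $\{y:\mathbb P\{A^ie^y\le b^i\}\ge\alpha_i\}$ is closed and convex.*

*Proof* We drop the index $i$ and write
$$H(y)=\mathbb P\{Ae^y\le b\}=\prod_q\sum_mw_{q,m}F_{q,m}(y),$$
where $F_{q,m}$ is the function of Lemma 4 for $B_{q,m}$. If $H(y)\ge\alpha$, then, as in [21, Lemma 4],
$$w_{q,m}\big(1-F_{q,m}(y)\big)\le1-\sum_{m'}w_{q,m'}F_{q,m'}(y)\le1-\alpha.$$
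Thus (4) gives $F_{q,m}(y)\ge p(B_{q,m})>1/2$. Applied at a feasible point, this shows that $b>0$.

By Lemma 4, every $F_{q,m}$ is concave on any segment contained in $\{H\ge\alpha\}$. So each factor of $H$ is positive and concave there, and $\log H$ is concave there. Lemma 5 completes the proof. □

**Theorem 2** *Consider an $n$-player CCG in which*

1. *Assumption 1 holds,*
2. *for each $i\in I$, each of the independent blocks of $A^i$ follows a finite mixture of admissible elliptical distributions satisfying Assumption 2.*

*Then a Nash equilibrium exists whenever (4) holds for all $i\in I$.*

*In particular, let each $A^i$ follow a finite mixture of normal distributions satisfying Assumption 2, with smallest weight $w^i_{\min}$ and with no independence between rows. Then, under Assumption 1, a Nash equilibrium exists whenever*
$$1-\alpha_i\le0.08\,w^i_{\min}\quad\text{for all }i\in I.\tag{5}$$

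*Proof* By Lemma 6, the sets $\log S^i_{\alpha_i}$ are compact and convex, and we conclude as in Theorem 1. For (5), take a single block and use $1-\Phi(1.4)=0.0807\ldots>0.08$. □

When every block is one row, Table 1 gives the thresholds of [21], and the weight condition of [21] implies (4). Hence Theorem 2 contains Theorems 1 and 2 of [21].

The next example shows that (5) is optimal up to a factor of four. It concerns existence of equilibrium itself, and not only convexity.

*Example 2* Fix $w\in(0,1/3]$. Each of two players has one constraint with right-hand side $1$. Its row is a mixture of centred normal vectors in $\mathbb R^2$, with covariances $\mathrm{diag}(1,\delta)$, $\mathrm{diag}(\delta,1)$, $\mathrm{diag}(\delta,\delta)$ and weights $w$, $w$, $1-2w$.

The violation probability $v(y)$ at $x=e^y$ is symmetric and strictly increasing in each coordinate. As $\delta\to0$, it converges locally in $C^2$ to $w(f(y_1)+f(y_2))$, where $f(t)=1-\Phi(e^{-t})$. We have
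$$f''(t)=e^{-t}\phi(e^{-t})(e^{-2t}-1)<0\quad\text{for }t>0.$$

Take $Y^1=Y^2=\{y\in[\varepsilon,3\varepsilon]^2:y_1+y_2\ge4\varepsilon\}$. Both $Y^i$ and $X^i=e^{Y^i}$ are convex. For small $\delta$, $v$ is strictly concave on the edge from $(\varepsilon,3\varepsilon)$ to $(3\varepsilon,\varepsilon)$. Every point of $Y^i$ dominates a point of this edge. So if $1-\alpha_i=v(\varepsilon,3\varepsilon)$, only the two endpoints are feasible.

Let $u_1=-(x^1_1x^2_1+x^1_2x^2_2)$ and $u_2=-(x^1_1x^2_2+x^1_2x^2_1)$. These payoffs are linear and decreasing in each player's own strategy. If the players choose the same endpoint, player 1 gains by switching. Otherwise player 2 gains by switching. Hence there is no Nash equilibrium.

As $\delta\to0$ and then $\varepsilon\to0$, the ratio $(1-\alpha_i)/w$ tends to $2(1-\Phi(1))=0.317\ldots$. Therefore $0.08$ cannot be replaced by $0.32$ in (5).

## 5 Competition for market shares

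Suppose that firm $i$ chooses an effort $x^i_j\in[\underline x,\bar x]$, with $\underline x>0$, in each of $l$ markets. Its payoff is
$$u_i(x)=\sum_jv^i_j\log\frac{x^i_j}{\sum_{i'}x^{i'}_j}-\sum_jc^i_jx^i_j,\qquad v^i_j,c^i_j\ge0.$$
This function is concave in $\log x^i$, so Assumption 1 holds.

Column $j$ of $A^i$ lists the amounts of $K_i$ resources used per unit of effort in market $j$, and $b^i$ lists the capacities. Given the state of the economy, let the columns be independent normal vectors with nonnegative means and arbitrary positive definite covariances. The uses of different resources are then correlated, so [21] does not apply, but Assumption 2 holds.

With one state, Theorem 1 gives an equilibrium for $\alpha_i\ge0.885$. With two equally likely states, Theorem 2 gives one for $\alpha_i\ge0.96$. Both bounds hold for any numbers of firms, markets and resources.

## 6 Conclusion

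We have extended the existence theorem of [21] to dependent rows, under the matrix form of its sign condition. For normal mixtures, the admissible risk is an absolute constant times the smallest weight, and this order is optimal. We have not determined the best constants. A half-line shows that $\Phi(1.4)$ in Lemma 2(b) cannot be lowered below $\Phi(1)$. Dependent blocks whose tails violate (1), such as Cauchy blocks, are not covered.

## Appendix A Proof of Lemma 2

We follow the $L^2$ method of [5], in the form with boundary used in [11]. Steps 1–3 replace the use of symmetry. The entropy identity in Step 2 is the one behind the transport proofs of Talagrand's inequality [4, 12, 23]. The auxiliary function in Step 3 is the one used to construct Stein kernels in [6].

The numbers $G(0)$, $G'(0)$ and $G''(0)$ are $\gamma$-integrals over $Q$ of polynomials that do not depend on $Q$. Since $\gamma(Q)>1/2$, the origin is interior to $Q$. By approximating $(1+\varepsilon)Q$ from inside, we may therefore assume that $Q$ is bounded with smooth boundary.

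Put $\alpha=\gamma(Q)$. Let $E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to a point $z$ whose law $\gamma_Q$ is $\gamma$ conditioned on $Q$. Let $\|\cdot\|$ be the Hilbert–Schmidt norm. We use three known facts.

**(F1)** (Reilly and Poincaré inequalities [2, 13]; see also [11, Section 4].) For $f$ smooth on $\bar Q$, there is a smooth solution $\psi$ of $\Delta\psi-z\cdot\nabla\psi=Ef-f$ with zero normal derivative on $\partial Q$. For every smooth $v$,
$$E[\nabla\psi\cdot\nabla v]=\mathrm{Cov}(f,v),\qquad \mathrm{Var}f\ge E\|\nabla^2\psi\|^2+E|\nabla\psi|^2,\qquad \mathrm{Var}\,v\le E|\nabla v|^2.$$

**(F2)** (Ehrhard [8].) The function $m\mapsto\Phi^{-1}(\gamma(Q-m))$ is concave on $\mathbb R^k$.

**(F3)** (Caffarelli [3], McCann [15].) There is a 1-Lipschitz map $S$, the gradient of a convex function, that carries $\gamma$ to $\gamma_Q$. Almost everywhere, $\alpha e^{-|x|^2/2}=e^{-|S(x)|^2/2}\det\nabla S(x)$.

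Let $\bar z=Ez$, let $C$ be the covariance matrix of $z$, and put
$$P=\mathrm{Id}-C,\qquad P_0=P-\bar z\bar z^T=\mathrm{Id}-E[zz^T].$$
For a smooth vector field $W$ on $\bar Q$, put
$$\delta(W)=E[z\cdot W-\operatorname{div}W],\qquad \mathcal A(W)=E\big[|W|^2+\|\nabla W\|^2\big].$$

*Step 1: bounds on the covariance.* At $m=0$, the function $\log\gamma(Q-m)$ has gradient $\bar z$ and Hessian $-P$. By (F2), it equals $\log\Phi(h(m))$ with $h$ concave. With $t=\Phi^{-1}(\alpha)$ and $\lambda=\phi(t)/\Phi(t)$, the chain rule gives
$$\bar z=\lambda\nabla h,\qquad P=-\lambda\nabla^2h+\lambda(t+\lambda)\nabla h\nabla h^T.$$
Hence
$$P\succeq\kappa\,\bar z\bar z^T,\qquad \kappa=1+t\,\Phi(t)/\phi(t).\tag{6}$$
In particular $P_0\succeq0$. Note that $\kappa$ increases with $t\ge0$.

Next, let $r>0$ satisfy $2\Phi(r)-1\le\alpha$. For a unit vector $a$, the event $|a\cdot(z-\bar z)|\le\tau$ has $\gamma_Q$-probability at most $(2\Phi(\tau)-1)/(2\Phi(r)-1)$. So $|a\cdot(z-\bar z)|$ stochastically dominates the modulus of a standard normal variable conditioned on $[-r,r]$. Therefore
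$$C\succeq c_0\,\mathrm{Id},\qquad c_0=1-\frac{2r\phi(r)}{2\Phi(r)-1}.\tag{7}$$

*Step 2: for every $W$,*
$$\delta(W)^2\le2\log(1/\alpha)\,\mathcal A(W).\tag{8}$$
Write $S=S(\xi)$. Taking logarithms in (F3) and using Gaussian integration by parts,
$$\log(1/\alpha)=\mathbb E\Big[\tfrac12|S-\xi|^2+\operatorname{tr}(\nabla S-\mathrm{Id})-\log\det\nabla S\Big].$$
The eigenvalues of the symmetric matrix $\nabla S$ lie in $(0,1]$, where $x-1-\log x\ge(1-x)^2/2$. Thus
$$\mathbb E\big[|S-\xi|^2+\|\nabla S-\mathrm{Id}\|^2\big]\le2\log(1/\alpha).$$
Integration by parts also gives $\mathbb E[\xi\cdot W(S)]=\mathbb E\operatorname{tr}(\nabla W(S)\nabla S)$. Hence
$$\delta(W)=\mathbb E\big[(S-\xi)\cdot W(S)+\operatorname{tr}\big(\nabla W(S)(\nabla S-\mathrm{Id})\big)\big],$$
and (8) follows from the Cauchy–Schwarz inequality.

*Step 3: let $\rho\ge(3-c_0)/(3+c_0)$ and $N=\bar z\bar z^T+\rho P$. For every symmetric matrix $D$ and every $W$,*
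$$\delta(DW)^2\le\operatorname{tr}(DND)\,\mathcal A(W).\tag{9}$$
Fix $a\in\mathbb R^k$ and put $\tilde a=4(3\,\mathrm{Id}+C)^{-1}a$. Let $\psi$ be given by (F1) for $f(z)=\tilde a\cdot z$. Testing with linear functions gives $E\nabla\psi=C\tilde a$. The Reilly inequality, followed by the Poincaré inequality for each $\partial_j\psi$, gives
$$\tilde a^TC\tilde a\ge2E|\nabla\psi|^2-|C\tilde a|^2.\tag{10}$$

For every smooth function $v$, (F1) gives
$$E[(a\cdot z)v-a\cdot\nabla v]=E[\chi v]+E[(\nabla\psi-a)\cdot\nabla v],$$
where $\chi=a\cdot\bar z+(a-\tilde a)\cdot(z-\bar z)$. By (10),
$$\begin{aligned}E\chi^2+E|\nabla\psi-a|^2&\le(a\cdot\bar z)^2+a^T(\mathrm{Id}+C)a-4a^TC\tilde a+\tfrac12\tilde a^T(3C+C^2)\tilde a\\&=(a\cdot\bar z)^2+a^TP(3\,\mathrm{Id}-C)(3\,\mathrm{Id}+C)^{-1}a\\&\le a^TNa.\end{aligned}$$
The last inequality uses $c_0\mathrm{Id}\preceq C\preceq\mathrm{Id}$. Consequently
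$$\big|E[(a\cdot z)v-a\cdot\nabla v]\big|\le(a^TNa)^{1/2}\big(E[v^2+|\nabla v|^2]\big)^{1/2}.$$
Take for $a$ the $j$th column of $D$ and for $v$ the $j$th component of $W$. Summing over $j$ and applying the Cauchy–Schwarz inequality gives (9).

*Step 4: the second derivative.* Put $D=T'(0)$, $T_2=T''(0)$ and $U(z)=Dz+c$. Up to a constant, the log-density of $sc+T(s)\xi$ is
$$\ell(s,z)=-\tfrac12|T(s)^{-1}(z-sc)|^2-\log\det T(s).$$
Its derivatives in $s$ at $s=0$ are
$$\begin{aligned}\ell'&=z\cdot U-\operatorname{div}U,\\ \ell''&=-|U|^2-|Dz|^2-2c\cdot Dz+z^T(T_2-D^2)z-\operatorname{tr}(T_2-D^2).\end{aligned}$$
We have $\theta:=G'(0)/G(0)=\delta(U)$ and $(\log G)''(0)=E\ell''+\mathrm{Var}\,\ell'$.

Let $\psi$ now be given by (F1) for $f=\ell'$, and put $W=\nabla\psi-U$. The boundary condition gives $\delta(\nabla\psi)=0$, so $\theta=-\delta(W)$.

We have $\nabla\ell'=U+Dz$ and $\mathrm{Var}\,\ell'=E[\nabla\ell'\cdot\nabla\psi]$. Writing $\mathrm{Var}\,\ell'=2\,\mathrm{Var}\,\ell'-\mathrm{Var}\,\ell'$ and applying the Reilly inequality to the last term,
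$$\begin{aligned}\mathrm{Var}\,\ell'&\le E\big[2(U+Dz)\cdot(U+W)-|U+W|^2-\|D+\nabla W\|^2\big]\\&=E\big[|U|^2+2Dz\cdot U\big]-\|D\|^2+2\delta(DW)-\mathcal A(W).\end{aligned}$$
Adding $E\ell''$ gives
$$(\log G)''(0)\le-\operatorname{tr}(T_2P_0)+2\delta(DW)-\mathcal A(W).$$
Moreover, $\operatorname{tr}(T_2P_0)\ge\operatorname{tr}(DP_0D)$, by (2) and $P_0\succeq0$.

Let $\sigma\in\{0,1\}$ and $2\sigma\log(1/\alpha)\le\eta<1$. By (8) and (9),
$$\begin{aligned}(\log G)''(0)+\sigma\theta^2&\le-\operatorname{tr}(DP_0D)+2\sqrt{\operatorname{tr}(DND)\,\mathcal A(W)}-(1-\eta)\mathcal A(W)\\&\le\operatorname{tr}\Big(D\Big(\frac N{1-\eta}-P_0\Big)D\Big).\end{aligned}$$
The right-hand side is nonpositive if $(2-\eta)\bar z\bar z^T\preceq(1-\rho-\eta)P$. By (6), it is enough that
$$\kappa\,(1-\rho-\eta)\ge2-\eta.\tag{11}$$

*Step 5: the constants.* We use the following values, rounded to five decimals.

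| $x$ | 1.2 | 1.4 | 1.57 | 1.74 |
|---|---|---|---|---|
| $\Phi(x)$ | 0.88493 | 0.91924 | 0.94179 | 0.95907 |
| $\phi(x)$ | 0.19419 | 0.14973 | 0.11632 | 0.08780 |

For (a), take $\sigma=\eta=0$. Here $\kappa>6.4$. The choice $r=1.57$ is allowed in (7) and gives $c_0>0.58$, so we may take $\rho=0.68$. Then (11) holds because $6.4\times0.32>2$.

For (b), take $\sigma=1$, so that $(\log G)''(0)+\theta^2=G''(0)/G(0)$. Here $\kappa>9.5$, and we may take $\eta=0.17$. The choice $r=1.74$ is allowed in (7) and gives $c_0>2/3$, so we may take $\rho=7/11$. Then (11) holds because $9.5\,(4/11-0.17)=1.839\ldots>1.83$. □

## Appendix B Proof of Lemma 3

We use polar coordinates, as in [24]. For a unit vector $\omega$, let $z=\varrho\omega$ be the point where the ray through $\omega$ meets $\partial Q$. Let $(\mathbf n,h,\beta)$ be the data of the first constraint that is active at $z$. Then $\varrho\ge R$, and $\mathbf n\cdot\omega=h/\varrho$ is bounded away from zero.

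The surface measures of the sphere and of $\partial Q$ are related by $\varrho^k\,d\omega=h\,d\sigma$. For $k=1$ both are counting measures. Put $D=T'(0)$, $T_2=T''(0)$ and $L=\Lambda_k-k+1\ge1$.

*Step 1: the majorant.* On each ray, keep only the chosen constraint. For small $s$, this gives
$$G(s)\le\bar G(s):=\int\!\!\int_0^{e^{v(s,\omega)}}t^{k-1}g(t)\,dt\,d\omega,\qquad e^{v(s,\omega)}=\frac{h(1+s\beta)}{\mathbf n\cdot T(s)\omega},$$
with equality at $s=0$. The function $\bar G$ is $C^2$.

Put $d=\mathbf n\cdot Dz/h$. At $s=0$ we have $v'=\beta-d$ and $v''=d^2-\beta^2-\mathbf n\cdot T_2z/h$. By (1), the second derivative of the inner integral satisfies
$$\varrho^kg(\varrho)\Big[v''+\Big(k+\frac{\varrho g'(\varrho)}{g(\varrho)}\Big)v'^2\Big]\le\varrho^kg(\varrho)\big[v''-(L-1)v'^2\big].$$
Since
$$d^2-\beta^2-(L-1)(\beta-d)^2=\frac{d^2}L-L\Big(\beta-\frac{L-1}Ld\Big)^2,$$
we obtain
$$\bar G''(0)\le\int_{\partial Q}\Big[\frac{(\mathbf n\cdot Dz)^2}{Lh}-\mathbf n\cdot T_2z\Big]g(|z|)\,d\sigma.\tag{12}$$
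If $k=1$, then $z=h\mathbf n$ and $L=1$, so the bracket equals $h(D^2-T_2)\le0$. From now on let $k\ge2$, so that $\Lambda_k>2$.

*Step 2: for every $a\in\mathbb R^k$,*
$$\int_{\partial Q}(a\cdot\mathbf n)(a\cdot z)\,g\,d\sigma\ge\frac1L\int_{\partial Q}\frac{(a\cdot\mathbf n)^2|z|^2}h\,g\,d\sigma.\tag{13}$$
Put $\tilde g(r)=\int_r^\infty tg(t)\,dt$ for $r\ge R/2$. Extend it so that $\tilde g(|z|)$ is nonnegative and $C^2$ on $\mathbb R^k$. By (1), $t^{\Lambda_k}g(t)$ is non-increasing for $t\ge R$. Hence $\tilde g$ is finite, and
$$\tilde g(r)\le\frac{r^2g(r)}{\Lambda_k-2}\quad\text{for }r\ge R.$$

Let $\Theta(s)=\int_{Q+sa}\tilde g(|z|)\,dz$. By the divergence theorem,
$$\Theta''(0)=-\int_{\partial Q}(a\cdot\mathbf n)(a\cdot z)\,g\,d\sigma.$$
Keeping one constraint on each ray again,
$$\Theta(s)\le\int\!\!\int_0^{\varrho(1+s\,a\cdot\mathbf n/h)}t^{k-1}\tilde g(t)\,dt\,d\omega,$$
with equality at $s=0$. Comparing second derivatives gives
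$$\Theta''(0)\le\int_{\partial Q}\frac{(a\cdot\mathbf n)^2}h\big[(k-1)\tilde g-|z|^2g\big]\,d\sigma.$$
The definition of $\Lambda_k$ gives $1-(k-1)/(\Lambda_k-2)=1/L$. Together with the bound on $\tilde g$, this proves (13).

*Step 3: conclusion.* By (2), we can write $T_2=\sum_ja_ja_j^T$. Sum (13) over the vectors $a_j$, and use
$$|z|^2\,\mathbf n^TT_2\mathbf n\ge|z|^2|D\mathbf n|^2\ge(\mathbf n\cdot Dz)^2.$$
This shows that the right-hand side of (12) is nonpositive. □
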